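# How Long Is the Chase? Exponents of the Safe and the Monitored Chase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination conditions such as weak acyclicity and safety bound the length of every standard chase sequence by a polynomial in the number $n$ of input values. We determine how far such bounds can be sharpened. Following Meier, Schmidt and Lausen, we allow constants and multi-atom heads in constraints, and we take the worst case over all instances and all chase orders. For weakly acyclic and for safe constraint sets, the optimal exponents are exactly $0$, $1$, and the reals $\rho\ge2$ that are the limit superior of a computable sequence of rationals. Lengths $\Theta(n^2\log n)$ and $\Theta(n^\pi)$ occur, but nothing strictly between linear and quadratic does. For these sets, linear length is decidable, whereas quadratic length is not. The same results hold for arbitrary constraints when the chase is stopped by a monitor graph with a fixed cycle depth $k\ge2$. In that setting the exponent can be doubly exponential in the size of a single constraint, and we give a matching upper bound.

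## 1 Introduction

The chase repairs a database instance, one constraint violation at a time. Since this process may never end, applications rely on conditions that guarantee termination. Weak acyclicity [7] is the classical example. In *Stop the Chase* [14], Meier, Schmidt and Lausen study the more general conditions of safety and inductive restriction. Their main theorem states a polynomial bound on the length of every chase sequence, in terms of the number of distinct input values. For constraints that fail these tests they propose a monitor, which aborts the chase when a pattern of null creation has repeated $k$ times.

An application that relies on these guarantees needs to know which polynomial it is paying for. One might expect the optimal bound to have integer degree, and a closer analysis of the constraints to find it. We show that both expectations fail. Our results fall into two groups.

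**The exponents of the safe chase.** We construct weakly acyclic constraints with worst-case length $\Theta(n^d s(n))$ for every integer $d\ge2$ and every nondecreasing $s$ with $1\le s(n)\le n$ that is computable in linear time in unary. Conversely, the length for a safe set is bounded, linear, or at least quadratic. This leads to an exact description of the possible exponents (Theorem 2), which include uncomputable numbers. Moreover, every algorithm that returns a correct degree bound for all weakly acyclic sets returns arbitrarily large degrees on sets whose true length is quadratic (Theorem 3). The constructions apply to every termination condition that contains weak acyclicity, including inductive restriction. We do not claim the gap for inductively restricted sets that are not safe.

**The price of monitoring.** For each $k\ge2$, the monitored chase with arbitrary constraints has exactly the same set of exponents (Theorem 4). It differs in how large they are. Safe sets have at most exponential degree in their size, while a single monitored constraint can have doubly exponential degree, already for $k=2$ (Theorem 5).

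Earlier quantitative studies include linear size bounds for the terminating semi-oblivious chase of guarded rules [4], multi-exponential bounds for the standard chase [11], and computable size bounds for Datalog [8]. We know of no earlier classification of the exponents of the standard chase. Analogous questions have been studied for Dehn functions of groups [3, 16], which also have a gap between $1$ and $2$, and for string rewriting [12].

Our construction adapts the *emergency brake* of Krötzsch, Marx and Rudolph [13] (see also [5]), in which one fact makes all applications of a rule redundant. It also uses the idea of building an order by nondeterministic choice [9]. The difficulty is to control the number of steps on every input, including inputs that contain forged results of the computation.

**Structure.** Section 2 fixes notation, and Section 3 illustrates the main idea. Section 4 treats data-independent bounds, and Section 5 treats the monitor. All proofs are in the appendix.

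## 2 Preliminaries

**Databases and constraints.** We write $[m]=\{1,\dots,m\}$. An instance $I$ is a finite set of facts over constants and labeled nulls, and $dom(I)$ is its set of values. The $i$-th position of a relation $R$ is $R^i$.

A TGD has the form $\phi\to\exists\bar y\,\psi$, and an EGD has the form $\phi\to x=x'$. The body $\phi$ and the head $\psi$ are sets of relational atoms and may contain constants. Every universal variable occurs in the body. The *frontier* of a TGD consists of the universal variables in its head. For a finite constraint set $\Sigma$, the size $\|\Sigma\|$ counts all occurrences of relation symbols, variables and constants.

**Chase.** A TGD applies to a match of its body if the match cannot be extended to its head. The step adds the head, with fresh nulls for $\bar y$. In particular, a TGD fires at most once for each tuple of frontier values, as long as no values are merged. An EGD step identifies two distinct values by replacing a null with the other value. It fails if both are constants.

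A *run* is a finite sequence of successful steps, in any order. In a run from $I$, the *old values* are those of $dom(I)$ and the constants of $\Sigma$. We put
$$L_\Sigma(n)=\sup\{\text{length of a run of }\Sigma\text{ from }I : |dom(I)|\le n\}.$$
The *degree* of a polynomially bounded function $f$ is
$$\deg f=\inf\{\rho\ge0: f(n)=O(n^\rho)\}=\limsup_{n\to\infty}\frac{\log\max(1,f(n))}{\log n}.$$
Asymptotic notation in $n$ treats all other parameters as fixed.

**Termination conditions.** The *dependency graph* has positions as nodes. Let a frontier variable $x$ of a TGD occur in body position $\pi$. Then there is an edge from $\pi$ to each head position of $x$, and a *special* edge from $\pi$ to each head position of an existential variable. A set is *weakly acyclic* if no cycle contains a special edge.

The *affected* positions form the least set that contains all head positions of existential variables, and all head positions of universal variables whose body positions are all affected. The *propagation graph* keeps only the edges contributed by variables whose body positions are all affected. A set is *safe* if this graph has no cycle through a special edge. Both tests ignore EGDs.

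Weakly acyclic sets are safe. Inductive restriction tests certain subsets of $\Sigma$ for safety, so safe sets are inductively restricted. We use nothing else about that class. In particular, our proofs depend neither on the upper bound of [14] nor on the correction to stratification in [15].

## 3 A Motivating Example

Suppose that $\mathtt{ticket}(v,x,y)$ records a ticket with reference $v$ for customer $x$ and destination $y$. The constant $*$ in place of a reference marks an offer. Consider
$$\gamma:\quad \mathtt{ticket}(*,x,y)\to\exists v\ \mathtt{ticket}(v,x,y),\ \mathtt{booked}(x).$$
Logically, $\gamma$ only says that a customer with an offer is booked, since $v=*$ satisfies the first head atom. The chase does more. Start with an offer for every customer and destination. One step for $(x,y)$ issues a ticket and removes all violations concerning $x$. At the end, the issued tickets describe a function from customers to destinations, and every function arises from some chase order.

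A function can arrange the input values in a list. On a list of length $m$, Datalog rules can run a machine and mark $s(m)$ values. A final constraint can then fire a number of times proportional to the number of marks.

Two obstacles remain. First, a constraint that reads tickets can also read offers, because it cannot test $v\ne*$. We therefore record every reference that is read, and let a record of $*$ disable the final constraint.

Second, the input may already declare every value marked. We therefore make the final constraint depend on *tokens*. The chase can produce $n^2$ tokens, but only before any trace of the computation exists. An input with forged traces must supply its own tokens, and it has at most $n$. It gains at most a factor $n$ from forged marks and loses a factor $n$ in tokens.

## 4 Data-independent Chase Length

**Prescribing the length.** We first specify the functions that the construction can use.

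**Definition 1.** A *budget* is an integer function $s$ with $0\le s(m)\le m$ for $m\ge1$, such that a deterministic multitape Turing machine transforms $1^m$ into $1^{s(m)}$ in $O(m)$ steps. We put $\hat s(n)=\max_{2\le m\le n}s(m)$, with $\max\emptyset=0$. □

Fix distinct constants $a$ and $e$. The next lemma adapts the usual simulation of machines on ordered databases [1].

**Lemma 1.** For every budget $s$ there is a set $\Pi_s$ of TGDs without existential variables, over unary and binary predicates, with the following properties. The predicate $\mathit{Succ}$ occurs in no head. Suppose the input consists of $\mathit{Succ}$-facts that form a partial function undefined at $e$. If there is a path from $a$ to $e$ and it has $m$ vertices, then $\Pi_s$ derives $\mathit{Mark}(u)$ for exactly $s(m)$ values $u$, all on that path. If there is no such path, it derives no $\mathit{Mark}$-fact. □

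We store the whole computation in one relation $W$. Take further distinct constants $c$, $*$, $t_{\mathit{Rec}}$, and $t_R$ for each predicate $R$ of $\Pi_s$ and for a new unary predicate $R=\mathit{Done}$. We use the abbreviations
$$\mathit{Rec}(v,x,y)=W(c,t_{\mathit{Rec}},v,x,y),\qquad R(x,y)=W(c,t_R,*,x,y),\qquad R(x)=W(c,t_R,*,x,x).$$
A $W$-fact is *internal* if its first argument is $c$. For $p\ge0$, let $\Sigma(s,p)$ consist of $\Pi_s$, read through these abbreviations, and the following constraints.

$$
\begin{array}{ll}
\alpha_1:& B(x),B(y)\to \mathit{Rec}(*,x,y),\mathit{Done}(e)\\[2pt]
\alpha_2:& \mathit{Rec}(*,x,y)\to\exists v\ \mathit{Rec}(v,x,y),\mathit{Done}(x)\\[2pt]
\alpha_3:& \mathit{Rec}(v,x,y)\to \mathit{Succ}(x,y),U(v,c)\\[2pt]
\tau:& A(x,c),A'(y,c),T(c,c)\to\\
&\qquad\exists g,w_1,\dots,w_4\ A(x,g),A'(y,g),T(g,c),W(g,w_1,\dots,w_4)\\[2pt]
\omega:& T(g,c),\mathit{Mark}(x_1),P_1(x_1,c),\dots,P_p(x_p,c)\to\\
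&\qquad\exists z\ T(g,z),P_1(x_1,z),\dots,P_p(x_p,z),U(*,z)
\end{array}
$$

Here $A,A',B,T,U,P_i$ are ordinary relations. For $p=0$, the variable $x_1$ occurs only in the body of $\omega$.

Constraint $\alpha_2$ is the constraint $\gamma$ of Section 3. A *token* is a value $g$ with $T(g,c)$. Any internal fact disables the token generator $\tau$, and the fact $U(*,c)$ disables $\omega$.

**Lemma 2.** Let $\Sigma$ consist of $\Sigma(s,p)$ and possibly further TGDs, whose heads use no relation of $\Sigma(s,p)$ other than $A$ and $A'$. Consider a run from $I$, where $|dom(I)|\le n$, and let $N$ be the number of old values.

1. Positions $4$ and $5$ of internal facts contain only old values. The constraints $\alpha_1,\alpha_2,\alpha_3$ and $\Pi_s$ fire $O(N^2)$ times in total.
2. If $I$ contains an internal fact, then $\tau$ never fires, and $\omega$ fires at most $N^{p+1}$ times.
3. Otherwise, whenever $\omega$ fires, at most $\hat s(n)$ values are marked. □

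**Theorem 1.** Let $d\ge2$ be an integer and $s\ge1$ a budget. Then $\Sigma=\Sigma(s,d-1)$ is a weakly acyclic set of TGDs, and
$$L_\Sigma(n)=\Theta\big(n^d\,\hat s(n)\big).$$
The lower bound is attained on instances without nulls that have $O(n)$ facts. □

**Example 1.** Put $\ell=\lfloor\log_2m\rfloor$. With $d=2$, the budgets $1+\ell$ and $2^{\lfloor\ell/2\rfloor}$ give lengths $\Theta(n^2\log n)$ and $\Theta(n^{5/2})$. A rational $q\in[0,1]$ within $1/(\ell+1)$ of $\pi-3$ can be computed in time polynomial in $\ell$. With $d=3$, the budget $2^{\lfloor q\ell\rfloor}$ gives $\Theta(n^\pi)$. □

**The gap below degree two.** The hypothesis $d\ge2$ cannot be weakened. To show this we need two parameters. The first is the usual depth of nulls, extended to EGDs.

**Definition 2.** Old values have *depth* $0$. A fresh null receives depth one more than the largest current depth of a frontier value of its step, with $\max\emptyset=0$. When an EGD identifies two values, the survivor takes the smaller depth. The depth of a run is the largest depth assigned in it. □

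**Lemma 3.** Every run of a safe set $\Sigma$ has depth at most $\|\Sigma\|+1$. □

The second parameter ignores redundant head atoms. It combines two familiar operations, minimizing a head and splitting it into pieces [2, 10]. Splitting can change the behavior of the chase [6], so we use these operations only in the analysis.

**Definition 3.** A *folding* of a TGD $\phi\to\exists\bar y\,\psi$ is a map on its terms that fixes constants and universal variables. Choose an inclusion-minimal $\psi'\subseteq\psi$ such that some folding maps $\psi$ into $\phi\cup\psi'$. The *pieces* are the connected components of $\psi'$, where atoms are adjacent if they share an existential variable.

The *width* of the TGD is the largest number of distinct universal variables in a piece, or $0$ if there is no piece. An EGD has width $1$ if it equates distinct variables, and width $0$ otherwise. The width of a set is the largest width of a member. □

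**Example 2.** For $\gamma$ we get $\psi'=\{\mathtt{booked}(x)\}$. So $\gamma$ has width $1$, although its frontier has two variables. □

**Lemma 4.** Let $\Sigma$ be a set of TGDs and EGDs of width $w$.

1. For fixed $D$, runs of depth at most $D$ from instances with at most $n$ values have length $O(n^{w^{D+1}})$.
2. If $w\ge1$, such instances admit runs of length $\Omega(n^w)$ in which all body matches use only old values. □

Call a real *limsup-computable* if it is the limit superior of a computable sequence of rationals. Every computable real qualifies. So does the uncomputable number $2+\sum_{i\in K}2^{-i}$, where $K$ is the halting set. Put
$$\mathbb S=\{0,1\}\cup\{\rho\ge2:\rho\text{ is limsup-computable}\}.$$

**Theorem 2.** For a safe set $\Sigma$, the function $L_\Sigma$ is $O(1)$, $\Theta(n)$ or $\Omega(n^2)$, according as the width is $0$, $1$ or at least $2$. Furthermore,
$$\{\deg L_\Sigma:\Sigma\text{ a weakly acyclic set of TGDs}\}=\{\deg L_\Sigma:\Sigma\text{ a safe set of TGDs and EGDs}\}=\mathbb S.$$
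Among inductively restricted sets with polynomially bounded $L_\Sigma$, the degrees that are at least $2$ are exactly the members of $\mathbb S\cap[2,\infty)$. □

For safe TGDs, non-integer degrees require multi-atom heads.

**Proposition 1.** If $\Sigma$ is a safe set of TGDs with one atom in each head, then $\deg L_\Sigma$ is an integer. □

**Recognizing the degree.** The gap also separates what can be decided from what cannot.

**Theorem 3.**

1. For safe sets, it is decidable whether $L_\Sigma(n)=O(n)$.
2. For weakly acyclic sets of TGDs, deciding whether $L_\Sigma(n)=O(n^2)$ is complete for level $\Sigma^0_2$ of the arithmetical hierarchy.
3. From an integer $d$ and a Turing machine $M$ one can compute a weakly acyclic set $\Sigma$ of TGDs such that $L_\Sigma(n)=\Omega(n^d)$ if $M$ halts on the empty input, and $L_\Sigma(n)=\Theta(n^2)$ otherwise.
4. If an algorithm returns an integer upper bound on $\deg L_\Sigma$ for every weakly acyclic set of TGDs, then its answers are unbounded on those sets with $L_\Sigma(n)=\Theta(n^2)$. □

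## 5 Monitored Chase Length

**The monitor.** We recall the dynamic method of [14, Section 5].

**Definition 4.** The *monitor graph* of a run has the created nulls as nodes. There is an edge from $u$ to $v$ if $u$ occurs in the instantiated body of the step that creates $v$. Its label consists of

- the set of positions in which $u$ was created,
- the constraint that creates $v$,
- the set of positions of $u$ in the instantiated body, and
- the set of positions in which $v$ is created.

EGD steps leave the graph unchanged. A run is *$k$-cyclic* if some path contains $k$ distinct edges with the same label. □

The formal definition in [14] calls these $k$ objects nodes, but compares them as edges. We follow the reading used in its appendix.

Let $L_{\Sigma,k}(n)$ be defined like $L_\Sigma(n)$, using only runs that are not $k$-cyclic. This is the number of steps that the chase can make before the monitor intervenes.

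**Lemma 5.** For any $\Sigma$, a run that is not $k$-cyclic has depth at most $1+(k-1)\|\Sigma\|\,8^{\|\Sigma\|}$. □

The constraint sets constructed for Theorems 1 and 3 never have a $2$-cyclic run. Hence our results carry over, with no acyclicity assumption.

**Theorem 4.** Fix $k\ge2$, and let $\Sigma$ range over all finite sets of TGDs and EGDs. Then $L_{\Sigma,k}$ is polynomially bounded. It is $O(1)$, $\Theta(n)$ or $\Omega(n^2)$, according as the width is $0$, $1$ or at least $2$. The degrees $\deg L_{\Sigma,k}$ are exactly the members of $\mathbb S$. It is decidable whether $L_{\Sigma,k}(n)=O(n)$, and parts 2–4 of Theorem 3 hold with $L_{\Sigma,k}$ in place of $L_\Sigma$. □

**The largest degree.** By Lemmas 3 and 4, a safe set has degree at most $\|\Sigma\|^{\|\Sigma\|+2}$. The monitor permits a further exponential, because the sets of positions in its labels can hold a binary counter.

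**Theorem 5.** For all $\Sigma$ and $k\ge2$ we have $\deg L_{\Sigma,k}\le2^{(k-1)2^{O(\|\Sigma\|)}}$. Conversely, for every $m\ge1$ there is a single TGD $\beta_m$ of size $O(m)$ such that, for all $k\ge2$,
$$\deg L_{\{\beta_m\},k}\ge2^{(k-1)2^m+1}.$$
On the instances that witness this bound, every chase sequence terminates without becoming $k$-cyclic. □

# APPENDIX

## A Proof of Lemma 1

Start with the rules
$$
\begin{array}{l}
\mathit{Succ}(a,y)\to \mathit{Fwd}(a),\qquad \mathit{Fwd}(x),\mathit{Succ}(x,y)\to \mathit{Fwd}(y),\\
\mathit{Fwd}(e),\mathit{Fwd}(x),\mathit{Succ}(x,y)\to \mathit{Next}(x,y),\mathit{Less}(x,y),\\
\mathit{Less}(x,y),\mathit{Next}(y,z)\to \mathit{Less}(x,z).
\end{array}
$$
Every further rule has $\mathit{Fwd}(e)$ in its body, as well as $\mathit{Fwd}(x)$ for each of its variables $x$. So nothing is marked unless $e$ is reachable from $a$.

Suppose it is reachable. Since $\mathit{Succ}$ is a function undefined at $e$, the orbit of $a$ is a simple path $a=u_1,\dots,u_m=e$. Then $\mathit{Fwd}$, $\mathit{Next}$ and $\mathit{Less}$ are its vertex set, successor relation and strict order.

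Take a machine for $s$ with one-way infinite tapes, and an integer $C$ such that it halts in fewer than $Cm$ steps. Let its halting configuration repeat. For $0\le i<C$, the pair $(i,u_j)$ represents the number $im+j\in[Cm]$. A predicate with one or two number arguments is implemented by $C$ or $C^2$ predicates of the same arity, indexed by the first components. In this representation:

- The first and last numbers are $(0,a)$ and $(C-1,e)$.
- The number $(i,x)$ is at most $m$ iff $i=0$.
- The number $(i',y)$ follows $(i,x)$ iff either $i'=i$ and $\mathit{Next}(x,y)$, or $i'=i+1$, $x=e$ and $y=a$.
- These two numbers differ iff $i\ne i'$, or $\mathit{Less}(x,y)$, or $\mathit{Less}(y,x)$.

Thus a rule that uses these tests expands into finitely many positive rules.

Use predicates $\mathit{State}_q(t)$, $\mathit{Head}_h(t,j)$ and $\mathit{Cell}_{h,b}(t,j)$ for states $q$, tapes $h$ and symbols $b$. Add rules that write the initial configuration on input $1^m$ at time $1$. For each transition, add a rule that reads the state, head positions and scanned symbols at time $t$, and derives the new state, head positions and written symbols at time $t+1$. Copy all other cells by
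$$\mathit{Head}_h(t,j),\ \mathit{Cell}_{h,b}(t,j'),\ j\ne j'\to \mathit{Cell}_{h,b}(t+1,j').$$
By induction on $t$, the derivable facts for time $t$ describe exactly the $t$-th configuration. Finally, derive $\mathit{Mark}(x)$ if cell $(0,x)$ of the output tape contains $1$ at time $Cm$. This marks exactly $u_1,\dots,u_{s(m)}$. The program is computable from the machine and $C$. □

## B Proof of Lemma 2

1\. The $W$-facts added by $\tau$ begin with a fresh null and are not internal. The other constraints fill positions $4$ and $5$ with constants, with values from $B$, or with values from these positions of internal facts. No constraint extends $B$. The first claim follows by induction.

A step of $\alpha_1$ or $\Pi_s$ adds a new fact $W(c,t,*,x,y)$, where $t$ is one of finitely many tags and $x,y$ are old. There are $O(N^2)$ such facts.

Once $\mathit{Done}(x)$ holds, every match of $\alpha_2$ for $x$ is satisfied by $v=*$. Hence $\alpha_2$ fires at most once for each $x$, and at most $N$ times in total.

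A step of $\alpha_3$ adds a new $\mathit{Succ}$-fact or a new fact $U(v,c)$, where $v$ is old or was created by $\alpha_2$. There are at most $N^2+2N$ such steps.

2\. If $I$ contains an internal fact, then $g=c$ and the last four arguments of that fact satisfy the head of every match of $\tau$. So $\tau$ never fires. The $T$-facts and $P_i$-facts added by $\omega$ end in a fresh null. Hence all facts $T(g,c)$ and $P_i(x,c)$ belong to $I$, and $\omega$ has at most $N^{p+1}$ frontier tuples.

3\. Consider the instance just before a step of $\omega$. It does not contain $U(*,c)$, since otherwise $z=c$ would satisfy the head. So $\alpha_3$ has never fired with $v=*$.

As $I$ has no internal facts, every present fact $\mathit{Succ}(x,y)$ was therefore derived from a record created by a step of $\alpha_2$ for $(x,y)$. The body of that step was produced by $\alpha_1$. Thus $x,y\in dom(I)$. Also $\mathit{Done}(e)$ held before that step, so $x\ne e$.

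Since $\alpha_2$ fires at most once for each $x$, the relation $\mathit{Succ}$ is a partial function on $dom(I)$, undefined at $e$. All present marks are derivable from it by $\Pi_s$. A path from $a$ to $e$ has between $2$ and $n$ vertices, so Lemma 1 gives the claim. □

## C Proof of Theorem 1

Put $p=d-1$.

**Weak acyclicity.** Assign levels to positions as follows.

| Level | Positions |
|---|---|
| 0 | $B^1,\ A^1,\ A'^1$ |
| 1 | $A^2,\ A'^2,\ T^1,\ W^1,\ W^2,\ W^4,\ W^5,\ P_i^1$ |
| 2 | $W^3,\ U^1,\ U^2,\ T^2,\ P_i^2$ |

Ordinary edges of $\alpha_1$ go from level $0$ to level $1$. All other ordinary edges stay within a level. Special edges of $\tau$ go from level $0$ to a higher level. Those of $\alpha_2$ and $\omega$ go from level $1$ to level $2$. So no cycle contains a special edge. This argument also covers $p=0$.

**Upper bound.** Apply Lemma 2, with $N\le n+O(1)$. No step adds a fact $A(x,c)$, $A'(x,c)$ or $P_i(x,c)$. Thus $\tau$ fires at most $N^2$ times, there are at most $N+N^2$ tokens, and only $\omega$ can fire more than $O(N^2)$ times.

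If $I$ contains an internal fact, $\omega$ fires at most $N^d$ times. Otherwise, apply part 3 of the lemma to the last step of $\omega$, if there is one. Marks are never removed, so $x_1$ takes at most $\hat s(n)$ values over all steps of $\omega$. Their number is at most
$$(N+N^2)\,\hat s(n)\,N^{p-1}=O(n^d\hat s(n)).$$

**Lower bound.** Let $X$ consist of $a,e,c$ and $n-3$ new constants, and put
$$I_n=\{T(c,c)\}\cup\{B(u),A(u,c),A'(u,c),P_1(u,c),\dots,P_p(u,c):u\in X\}.$$
We describe a run in three phases.

First, fire $\tau$ for all $(x,y)\in X^2$. Each step is applicable. Indeed, a witness $g$ for the head must begin a $W$-fact, so it was created by an earlier step of $\tau$. The atoms $A(x,g)$ and $A'(y,g)$ would force that step to have used the same pair. We obtain $n^2$ new tokens.

Second, choose $2\le m\le n$ with $s(m)=\hat s(n)$, and distinct values $a=u_1,\dots,u_m=e$ in $X$. For each $i<m$, fire $\alpha_1$ and $\alpha_2$ on $(u_i,u_{i+1})$, and then fire $\alpha_3$ on the record with the fresh null. The steps of $\alpha_1$ and $\alpha_3$ add new facts, and $\alpha_2$ is applicable because $\mathit{Done}(u_i)$ is absent. Now apply $\Pi_s$ exhaustively. This marks $\hat s(n)$ values of $X$. So far there is no fact $U(*,z)$.

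Third, fire $\omega$ for every new token $g$, every marked $x_1$, and all $x_2,\dots,x_p\in X$. A witness $z$ for the head must satisfy $U(*,z)$, so it was created by an earlier step of $\omega$. The other head atoms would force that step to have the same frontier tuple. Hence all $n^2\hat s(n)n^{p-1}$ steps are applicable. □

## D Proof of Lemma 3

Let $b(\pi)=0$ for an unaffected position $\pi$. For an affected position, let $b(\pi)$ be one plus the largest number of special edges on a path to $\pi$ in the propagation graph. By safety, the special edges on a path have distinct targets. So $b(\pi)\le\|\Sigma\|+1$.

We show that a value in position $\pi$ always has depth at most $b(\pi)$. This holds initially. EGD steps preserve it because the survivor takes the smaller depth.

Consider a TGD step and a frontier variable $x$. If $x$ has an unaffected body position, its value has depth $0$. Otherwise, choose a body position $\pi$ of $x$. Its value has depth at most $b(\pi)$. Every head position $\pi'$ of $x$ is affected and satisfies $b(\pi')\ge b(\pi)$. Every head position $\pi''$ of an existential variable satisfies $b(\pi'')\ge b(\pi)+1$. In all cases $b(\pi'')\ge1$. Thus both copied values and fresh nulls respect the bound. □

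## E Proof of Lemma 4

**Part 1.** Suppose a body match extends to every piece of its TGD. Distinct pieces share no existential variable, so it extends to $\phi\cup\psi'$. Composing with the folding shows that the head is satisfied. Consequently, each TGD step has a piece that is unsatisfied before the step and satisfied afterwards.

Let $V_j$ consist of the old values and all nulls that receive depth at most $j$ at their creation. At any time, each value introduced so far has a *representative*, obtained by carrying out the EGD replacements made so far. A value of current depth at most $j$ represents some member of $V_j$.

Consider a TGD step whose frontier values have depth at most $j$. Charge it to an unsatisfied piece, together with a tuple of at most $w$ members of $V_j$ whose representatives are the values of the universal variables of that piece. From then on, the piece is satisfied at the representatives of this tuple, because every chase step is a homomorphism that fixes constants. So no charge is made twice.

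With $v_j=\max(1,|V_j|)$, there are therefore at most $\|\Sigma\|v_j^w$ such steps. Each creates at most $\|\Sigma\|$ nulls, so
$$v_{j+1}\le v_0+\|\Sigma\|^2v_j^w.$$
For $w\ge1$ this gives $v_j=O(n^{w^j})$, and hence $O(n^{w^{D+1}})$ TGD steps. Each EGD step removes a value, so there are at most $v_D$ of them. For $w=0$ there are at most $\|\Sigma\|$ TGD steps and no EGD steps.

**Part 2.** If an EGD attains the width, then $w=1$. Take $m$ copies of its body, with distinct nulls for all variables in all copies. The EGD can be applied once in each copy.

Otherwise, let $\chi$ be a piece with universal variables $x_1,\dots,x_w$ of a TGD $\phi\to\exists\bar y\,\psi$. Let $r$ be a folding of $\psi$ into $\phi\cup\psi'$. Minimality gives $\phi\cap\psi'=\emptyset$.

For $\mathbf i\in[m]^w$, let $\sigma_{\mathbf i}$ send $x_l$ to a new constant $(x_l,i_l)$, and every other universal variable $x$ to a new constant $(x,1)$. The instance $I=\bigcup_{\mathbf i}\sigma_{\mathbf i}(\phi)$ has $O(m)$ values. We claim that all $m^w$ matches can be fired, in any order.

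Suppose that some have been fired, giving an instance $J$, and that another match $\sigma_{\mathbf i}$ extends to a homomorphism $g$ from $\psi$ into $J$. For each fired match, write $\sigma^+_{\mathbf j}$ for its extension by fresh nulls. The map $\sigma^+_{\mathbf j}(y)\mapsto\sigma^+_{\mathbf j}(r(y))$ on nulls, with all constants fixed, sends $J$ into
$$J'=I\cup\bigcup_{\mathbf j\text{ fired}}\sigma^+_{\mathbf j}(\psi').$$
So we may assume that $g$ maps into $J'$.

Let $h$ send each new constant and each null to the variable that it instantiates. Then $h(I)=\phi$, and $f=h\circ g$ defines a folding of $\psi$ into $\phi\cup\psi'$. The folding $f\circ r$ maps $\psi$ into $\phi\cup(f(\psi')\cap\psi')$. By minimality, $\psi'\subseteq f(\psi')$, and counting atoms gives $f(\psi')=\psi'$. Thus $f$ permutes the terms of $\psi'$, and hence its existential variables.

It follows that no atom of $g(\chi)$ lies in $I$, and that $g$ sends the existential variables of $\chi$ to nulls. Different copies $\sigma^+_{\mathbf j}(\psi')$ share no nulls. Since $\chi$ is connected, $g(\chi)$ lies in a single such copy. But $g(\chi)$ contains all the constants $(x_l,i_l)$. This forces $\mathbf j=\mathbf i$, a contradiction. □

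## F Proof of Theorem 2

Lemmas 3 and 4 show that $L_\Sigma$ is polynomially bounded for safe $\Sigma$, and they give the three cases. Thus its degree is $0$, $1$ or at least $2$.

Next, let $\Sigma$ be any set with polynomially bounded $L_\Sigma$. Only the relations of $\Sigma$ matter. Up to renaming nulls and constants outside $\Sigma$, there are finitely many instances with at most $n$ values, and they can be listed. Up to the names of fresh nulls, the runs from each form a finite tree, which can be searched exhaustively. So $L_\Sigma$ is computable. Approximating $\log\max(1,L_\Sigma(n))/\log n$ within $1/n$ shows that its degree is limsup-computable.

It remains to realize each member of $\mathbb S$ by weakly acyclic TGDs. Such sets are also safe and inductively restricted. The constraints $R(x)\to\exists y\,S(y)$ and $R(x)\to S(x)$ have degrees $0$ and $1$.

Let $\rho\ge2$ be limsup-computable. Write $\rho=d+\theta$, where $d=\lfloor\rho\rfloor$. Then $\theta=\limsup q_i$ for a computable sequence of rationals, which we may clip to $[0,1]$. Fix a machine that prints this sequence, with numerators and denominators in unary, and at most one symbol per step.

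Given $m$, run the machine for $\ell=\lfloor\log_2m\rfloor$ steps. Let $q(\ell)$ be the last completely printed rational, or $0$ if there is none. Put
$$s(m)=2^{\lfloor q(\ell)\,\ell\rfloor}.$$
Then $1\le s(m)\le m$. Conversion between unary and binary takes $O(m)$ steps, and the rest takes time polynomial in $\ell$. So $s$ is a budget.

After an initial segment, the sequence $q(\ell)$ lists all the $q_i$ in order, each for a finite positive number of steps. Also $\log s(m)/\log m-q(\ell)\to0$. Hence $\deg s=\theta$. For $\eta\ge0$ we have $s(n)=O(n^\eta)$ iff $\hat s(n)=O(n^\eta)$, so $\deg\hat s=\theta$. By Theorem 1, the set $\Sigma(s,d-1)$ has degree $\rho$. □

## G Proof of Proposition 1

If no step is ever possible, the degree is $0$. Otherwise, name the null created by a TGD $\alpha$ for variable $y$ and frontier tuple $\bar b$ by the term $f_{\alpha,y}(\bar b)$. The *leaves* of a step are the distinct input values, other than constants of $\Sigma$, that occur in its frontier terms.

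By Lemma 3, these terms have bounded depth. So there is a largest number $d$ of leaves over all steps of all runs. A step is identified within its run by its TGD and its frontier terms. There are $O(n^d)$ choices with at most $d$ leaves, so $L_\Sigma(n)=O(n^d)$.

Conversely, take a run $I_0\to\dots\to I_t$ whose last step has leaves $b_1,\dots,b_d$. For $\mathbf i\in[m]^d$, let $\sigma_{\mathbf i}$ replace each $b_l$ by a new constant $(b_l,i_l)$, also inside terms. Put $J_j=\bigcup_{\mathbf i}\sigma_{\mathbf i}(I_j)$. Erasing the indices maps $J_j$ into $I_j$.

To pass from $J_j$ to $J_{j+1}$, fire the images of the step $I_j\to I_{j+1}$, one for each distinct image of its frontier tuple. Their bodies are present. If one of them were already satisfied, a single fact would witness its head. That fact cannot lie in $J_j$, since erasing indices would show that the original step was inapplicable. Nor can it have been added in the current round, since the two steps would then have the same frontier tuple.

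So we obtain a run from $J_0$, which has $O(m)$ values. Its last round has $m^d$ steps. Hence $\deg L_\Sigma=d$. □

## H Proof of Theorem 3

1\. By Theorem 2, the property holds iff the width is at most $1$. The width can be computed by trying all subsets of heads and all foldings.

2\. The search in Appendix F computes $L_\Sigma(n)$ uniformly for weakly acyclic $\Sigma$. So the condition $\exists C\,\forall n\ge1:L_\Sigma(n)\le Cn^2$ is in $\Sigma^0_2$.

For hardness, we use the standard $\Sigma^0_2$-complete problem of whether a machine prints only finitely many symbols. Let $s(m)$ be one plus the number of symbols printed in the first $\lfloor\log_2m\rfloor$ steps. This is a budget, and a machine and a linear time bound for it can be computed. By Theorem 1, $\Sigma(s,1)$ has length $O(n^2)$ iff $s$ is bounded.

3\. Let $s(m)=1$ if $M$ halts within $\lfloor\log_2m\rfloor$ steps, and $s(m)=0$ otherwise. Choose $r\ge1$ with $2^r\ge d$. Let $\Sigma$ consist of $r$ copies of $\Sigma(s,0)$ with disjoint relation symbols, indexed by $j\in[r]$, and the links
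$$\lambda_j:\quad U_j(*,z)\to A_{j+1}(z,c),A'_{j+1}(z,c)\qquad(j<r).$$
Adding $3j$ to the levels of Appendix C in copy $j$ shows that $\Sigma$ is weakly acyclic. Lemma 2 applies to every copy.

Suppose $M$ does not halt, so that $s=0$. If the input has an internal fact of copy $j$, then $\omega_j$ fires at most $N$ times. Otherwise it never fires, because its body requires a mark. Every value $z$ in a fact $U_j(*,z)$, $A_{j+1}(z,c)$ or $A'_{j+1}(z,c)$ is old or was created by $\omega_j$. There are at most $2N$ such values. So each $\lambda_j$ fires at most $2N$ times, and each $\tau_j$ at most $4N^2$ times. With part 1 of Lemma 2, this gives $L_\Sigma(n)=O(n^2)$. The first phase in Appendix C gives the matching lower bound.

Suppose $M$ halts, so that $\hat s(n)=1$ for large $n$. Take the instance $I_n$ of Appendix C in the first copy. In each other copy, take $T_j(c,c)$ and $B_j(u)$ for $u\in X$. Process the copies in order. If $A_j(\cdot,c)$ and $A'_j(\cdot,c)$ hold on $q$ values, the three phases of Appendix C create $q^2$ tokens, derive one mark, and fire $\omega_j$ once per new token. For $j<r$, the link $\lambda_j$ then passes $q^2$ values to the next copy. The last copy makes at least $n^{2^r}$ steps.

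4\. Suppose the answers on quadratic sets were at most $b$. Apply part 3 with $d=b+1$. The answer for the resulting set exceeds $b$ iff $M$ halts. This would decide the halting problem. □

## I Proof of Lemma 5

A null created with depth $j+1\ge2$ has a frontier value of current depth $j$. That value is not old, since old values keep depth $0$. So it is a created null, and it is a predecessor in the monitor graph. Depths never increase, so it was created with depth at least $j$. By induction, a null created with depth at least $j$ ends a path with $j-1$ edges.

A label consists of a constraint and three sets of positions. So there are at most $\|\Sigma\|8^{\|\Sigma\|}$ labels. If the run is not $k$-cyclic, each occurs at most $k-1$ times on a path. The bound follows. □

## J Proof of Theorem 4

Lemma 5 and part 1 of Lemma 4 give the upper bounds. The runs in part 2 of Lemma 4 have monitor graphs without edges, so they give the lower bounds. This proves the three cases and the decidability of linear length.

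Not being $k$-cyclic is decidable and is inherited by prefixes of runs. Hence the search of Appendix F, restricted to such runs, computes $L_{\Sigma,k}$ uniformly in $\Sigma$. So its degree lies in $\mathbb S$, and quadratic length is a $\Sigma^0_2$ property.

For the remaining claims, it suffices to show that the sets constructed in Appendices F and H have no $2$-cyclic run. Then $L_{\Sigma,k}=L_\Sigma$ for these sets. The two examples of degree $0$ and $1$ have no monitor edges.

In $\Sigma(s,p)$, only $\alpha_2$, $\tau$ and $\omega$ create nulls. Body matches of $\alpha_2$ and $\tau$ contain only old values. The only created null in a body match of $\omega$ can be a token made by $\tau$. So no path has two edges.

In the linked copies of Appendix H, there are additionally edges from nulls of $\omega_j$ to nulls of $\tau_{j+1}$. The creating constraints along any path follow the order $\tau_1,\omega_1,\tau_2,\omega_2,\dots$ strictly. So no label repeats. □

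## K Proof of Theorem 5

The width is at most $\|\Sigma\|$. By Lemmas 4 and 5,
$$\deg L_{\Sigma,k}\le\|\Sigma\|^{\,2+(k-1)\|\Sigma\|8^{\|\Sigma\|}},$$
which proves the upper bound.

For the lower bound, use constants $0$ and $1$, and let $\beta_m$ be
$$
\begin{array}{l}
\mathit{Step}(t,t',b_1,\dots,b_m),\ V(x,t),\ V(y,t),\ \bigwedge_{i\in[m]}\big(E_i(x,b_i,u_i),E_i(y,b_i,v_i)\big)\\[3pt]
\qquad\to\exists z\ \mathit{Pair}(x,y,z),\ V(z,t'),\ \bigwedge_{i\in[m]}\big(E_i(z,0,0),E_i(z,1,z)\big).
\end{array}
$$
Put $H=(k-1)2^m+1$, and take new constants $t_0,\dots,t_H$. For $0\le j<H$, the instance contains $\mathit{Step}(t_j,t_{j+1},\bar b)$, where $\bar b$ is the $m$-bit representation of $j\bmod2^m$. For each of $q$ further constants $x$, it contains $V(x,t_0)$, and $E_i(x,0,0)$ and $E_i(x,1,x)$ for all $i$. It has $q+H+3$ values.

Say that $x$ has *level* $j$ if $V(x,t_j)$ holds. For $j<H$, each ordered pair of values of level $j$ gives exactly one body match, and there are no other matches. Because of the $\mathit{Pair}$-atom, this match stays applicable until it is fired. It then creates one value of level $j+1$. So every chase sequence terminates, with $q^{2^j}$ values at level $j$. Its length is at least $q^{2^H}$.

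Every monitor edge goes from some level $j\in[H-1]$ to level $j+1$. In the corresponding body, the source of the edge occurs in position $E_i^3$ iff the $i$-th bit of $j\bmod2^m$ is $1$. Thus the label determines $j\bmod2^m$. A path leaves each level at most once, and each residue occurs exactly $k-1$ times in $[H-1]$. So no run from this instance is $k$-cyclic. Letting $q$ grow gives $\deg L_{\{\beta_m\},k}\ge2^H$. □
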